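# An $O(\varepsilon^{-7/4})$ Block Proximal Method with Random Shuffling and Adaptive Momentum for Nonconvex Problems with Lipschitz Hessian and $\ell_0$ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated block proximal methods extrapolate the last two iterates and then sweep once through the blocks. They are fast in practice, but their known worst-case guarantees on nonconvex problems are no better than those without extrapolation. We prove that this iteration does accelerate when the blocks are reshuffled in every sweep and the momentum is restarted adaptively. Suppose that the smooth term has a $\rho$-Lipschitz Hessian, and that $L$ bounds both its curvature within each block and its negative curvature. With step size a small constant times $1/L$, and for small $\varepsilon$, the method returns a point with proximal gradient residual at most $\varepsilon$ after $O(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4})$ sweeps in expectation, where $\Delta$ is the initial gap. The nonsmooth terms must satisfy a gap condition, which holds when they vanish and for $\ell_0$ penalties with or without nonnegativity and cardinality constraints. The bound contains no logarithm and does not depend on the number of blocks or on the Lipschitz constant of the full gradient. The method needs neither $\rho$ nor $\Delta$. By contrast, momentum capped below one needs $\Omega(\varepsilon^{-2})$ sweeps, and in a fixed cyclic order the inner iteration can diverge on a strongly convex quadratic.

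## 1 Introduction

Sparse regression, matrix factorization and tensor decomposition lead to problems of the form

$$\min_{x=(x_1,\dots,x_N)} J(x)=H(x)+\sum_{i=1}^N F_i(x_i),\tag{1}$$

where $N\ge2$, $x_i\in\mathbb R^{n_i}$, $H$ is smooth and possibly nonconvex, and the $F_i$ may be nonsmooth and nonconvex. PALM [2] treats (1) by sweeps, each of which takes one proximal gradient step in every block. Its accelerated variants, including iPALM [3], BPL [4] and IBPG [5], add extrapolation. The method ABPL$^+$ of Yang and Min [1] is built on the iteration

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\text{one sweep from }y^k.\tag{2}$$

It allows the blocks to be reshuffled and, following [6], raises or lowers $\beta_k$ after comparing function values. The experiments in [1] show a large gain from momentum and suggest a further gain from shuffling.

The theory of these methods rests on sufficient decrease, a subgradient bound and the Kurdyka–Łojasiewicz (KŁ) inequality. This argument gives the same rates with and without momentum. In particular, it gives $O(\varepsilon^{-2})$ sweeps for an $\varepsilon$-stationary point; see [7] for refined bounds of this order. It therefore leaves open whether (2) accelerates at all.

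Two other lines of work bear on this question. The first uses full gradients. If $F_i=0$ and the Hessian is Lipschitz, momentum lowers the complexity to $\varepsilon^{-7/4}$ up to logarithms [8, 9]. Li and Lin [10] removed the logarithms and obtained $O(\Delta L_{\rm full}^{1/2}\rho^{1/4}\varepsilon^{-7/4})$, where $L_{\rm full}$ is the Lipschitz constant of $\nabla H$. Marumo and Takeda [11] attained this order without knowing the constants. The exponent is sharp for deterministic first-order methods [12]. With general nonsmooth terms, however, deterministic methods need $\Omega(\varepsilon^{-2})$ oracle calls even when $H$ is quadratic [13].

The second line concerns coordinate methods, mainly on convex problems. With independent sampling, the rates depend only on block Lipschitz constants and can be accelerated [14, 15]. Random permutations are studied in [16–19]. For $F_i=0$, nesting [14] inside [8] would presumably give a nonconvex bound with block constants and extra logarithms, but it would say nothing about (2). In (2), the randomness of the sweep is as large as the step itself, and the momentum accumulates it.

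### 1.1 Contributions

(1) We give a restarted form of (2) whose expected number of sweeps, for small $\varepsilon$ and step size $10^{-4}/L$, is

$$O\Big(1+\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}+\frac{\Delta L^{1/2}}{\gamma^{1/2}\varepsilon^{3/2}}\Big)$$

under Assumption 1 (Theorem 4.5). Here $\gamma$ is a gap constant of the $F_i$, with $\gamma=\infty$ if they vanish. To our knowledge, this is the first bound below $\varepsilon^{-2}$ for extrapolated block sweeps on such a nonconvex class. For smooth problems it replaces $L_{\rm full}$ in [10, 11] by $L$, which is never larger and can be smaller by a factor of order $N$.

(2) The proof has two main ingredients. One is an energy that decreases in expectation under (2) with $\beta_k=1$, even on indefinite quadratics. The other is a bound, independent of $N$, on the nonlinear error in a shuffled sweep. The energy estimate fails for a fixed order (Appendix A).

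(3) For smooth problems satisfying a global Łojasiewicz inequality with exponent in $[\frac12,1)$, we improve the classical rates (Corollary 4.6). We also obtain the order $\varepsilon^{-7/4}$ for sparse nonnegative matrix and tensor factorization with ridge and $\ell_0$ penalties (Section 5).

## 2 Symbol definitions and preliminaries

| Notation | Definition |
|---|---|
| $\Pi_i u$ | $u$ with every block except the $i$-th set to zero |
| $\Vert u\Vert_S^2$ | $\langle u,Su\rangle$, for $S\succeq0$ |
| $B(z,\gamma)$ | open Euclidean ball |
| $\mathrm{prox}_{\sigma F_i}(p)$ | set of minimizers of $\sigma F_i+\frac12\Vert\cdot-p\Vert^2$ |
| $P_i$ | union of $\mathrm{prox}_{\sigma F_i}(p)$ over all $p$ |
| $C$ | an absolute constant, which may change from line to line |

### 2.1 Block steps and stationarity

Fix a step size $\sigma>0$ and a rule for breaking ties, and let

$$T_i(x)\in\mathrm{prox}_{\sigma F_i}\big(x_i-\sigma\nabla_iH(x)\big),\qquad G_i(x)=\big(x_i-T_i(x)\big)/\sigma .$$

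A *block step* replaces $x_i$ by $T_i(x)$. A *sweep* takes one block step in each block, one after another. We count any $N$ evaluations of the maps $T_i$ as one sweep.

**Definition 2.1.** A point $x\in\mathrm{dom}\,J$ is *$\varepsilon$-stationary* if $G(x)=(G_1(x),\dots,G_N(x))$ has norm at most $\varepsilon$.

If all $F_i$ vanish, then $G=\nabla H$. For $\ell_0$ penalties, the definition asks for an approximate fixed point of the hard thresholding step.

### 2.2 Assumptions

**Assumption 1.**

(i) $H$ is $C^2$, and for all $x,y,i$,
$$\nabla^2_{ii}H(x)\preceq LI,\qquad \nabla^2H(x)\succeq-LI,\qquad\|\nabla^2H(x)-\nabla^2H(y)\|\le\rho\|x-y\|.$$

(ii) Each $F_i$ is proper, lower semicontinuous and bounded below, and $\inf J>-\infty$.

(iii) (Gap condition.) There is $\gamma\in(0,\infty]$ with the following property. For every $i$ and $z\in P_i$ there is a linear subspace $V_i(z)$ such that $P_i\cap B(z,\gamma)\subset z+V_i(z)$, and $F_i$ is constant on $(z+V_i(z))\cap B(z,\gamma)$.

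**Remark 1.** One can always take $L=L_{\rm full}$. For $H(x)=\frac12(\sum_ix_i)^2$ with scalar blocks, $L=1$ while $L_{\rm full}=N$. Condition (iii) holds for $F_i=0$ with $\gamma=\infty$. Section 5 verifies it for $\ell_0$ penalties.

If $\sigma L\le1/3$, the descent lemma and the definition of $T_i$ show that a block step from $x\in\mathrm{dom}\,J$ to $x'$ satisfies

$$J(x')\le J(x)-\|x'-x\|^2/(3\sigma).\tag{3}$$

Different blocks are orthogonal, so (3) also holds for a whole sweep.

## 3 Proposed framework

ABPL$^+$ keeps $\beta_k$ below a fixed $\beta_{\max}<1$. This alone prevents a better exponent.

**Proposition 3.1.** Let $L,\rho,\Delta>0$ and let $\varepsilon$ be small. There is a smooth instance of Assumption 1 with initial gap at most $\Delta$ on which (2), started from rest with $0\le\beta_k\le\beta_{\max}<1$ and step sizes at most $\sigma$, needs at least $(1-\beta_{\max})\Delta/(8\sigma\varepsilon^2)$ sweeps to produce an $\varepsilon$-stationary iterate.

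*Proof.* Let $H$ depend on one scalar coordinate, which starts at $0$. Let $H'=-2\varepsilon$ up to the point $\Delta/(4\varepsilon)$, and let $H'$ rise smoothly to $0$ over the next unit interval and stay there. For small $\varepsilon$ the assumptions hold. By induction, $\|x^{k+1}-x^k\|\le2\sigma\varepsilon/(1-\beta_{\max})$. ∎

We therefore take $\beta_k=1$ and adapt the number $K$ of sweeps for which the momentum is kept.

**Algorithm 1** (restarted ABPL with shuffling).

*Input:* $x^{\rm in}\in\mathrm{dom}\,J$ and $\sigma,\varepsilon,c>0$. Let $w$ be the result of one sweep from $x^{\rm in}$, and let $K=1$. Repeat the following *epoch*.

1. Set $x^{-1}=x^0=w$. For $k=0,\dots,K-1$, put $y^k=2x^k-x^{k-1}$, and obtain $x^{k+1}$ by a sweep from $y^k$ in a fresh, uniformly random order.
2. Draw $t_*$ uniformly from $\{0,\dots,N-1\}$. Starting from $\frac1K\sum_{k<K}y^k$, take $t_*$ block steps with independent uniform indices. Call the result $z$.
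3. If $z$ is $\varepsilon$-stationary, *stop* and return $z$.
4. Obtain $x^{K+1}$ by a sweep from $z$ that begins with a block maximizing $\|G_i(z)\|$. Let $w^+$ minimize $J$ among $x^1,\dots,x^{K+1}$.
5. If $J(w^+)\le J(w)-c\sigma K^2\varepsilon^2$, the epoch *succeeds* and $K\leftarrow2K$. Otherwise it *fails* and $K\leftarrow\max\{1,K/2\}$. In both cases set $w\leftarrow w^+$.

**Remark 2.** (i) An epoch costs at most $K+3$ sweeps and $K+2$ evaluations of $J$. Since $x^1$ comes from a plain sweep, $J(w)$ never increases. Since $w$ is always the result of a sweep, $w_i\in P_i$ for all $i$. The points $y^k$ may be infeasible.

(ii) Step 1 is the iteration (2). Steps 2 and 3 form the stopping test, which is the only place where independent sampling is used.

(iii) Step 5 applies the multiplicative rule of [1, 6] to $K$ in place of $\beta_k$. Unit momentum with restarts from the best point is used in [11]. Comparing an epoch with a quadratic model and testing an averaged point follows [10].

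## 4 Convergence analysis

Put $\theta=10^{-4}$ and suppose $\sigma L\le\theta$. Multiplying $J$ by $\sigma$ makes the step size $1$. It multiplies $L,\rho,\Delta,\varepsilon$ by $\sigma$ and leaves $\gamma$ unchanged. In Sections 4.1–4.4 we therefore assume $\sigma=1$ and $L\le\theta$.

### 4.1 One shuffled sweep on a quadratic

On a product of $N$ Euclidean spaces, let $q(u)=\langle b,u\rangle+\frac12\langle u,Au\rangle$ with $A\succeq-\theta I$ and $A_{ii}\preceq\theta I$. Put $S=A+\theta I\succeq0$ and $W=I+S$. From $S_{ii}\preceq2\theta I$ we get

$$\|\Pi_iu\|_S^2\le2\theta\|\Pi_iu\|^2,\qquad\|\Pi_iSu\|^2\le2\theta\|u\|_S^2,\qquad S\preceq2\theta NI.\tag{4}$$

Consider a sweep of gradient steps on $q$ in the order $\pi=(i_0,\dots,i_{N-1})$, from a point with gradient $g$. Its displacement is $d=-B_\pi^{-1}g$. Here $B_\pi$ has identity diagonal blocks, and for $i\neq j$ its $(i,j)$ block is $A_{ij}=S_{ij}$ if $j$ precedes $i$ and zero otherwise. Thus

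$$\langle u,B_\pi u\rangle\ge(1-\theta)\|u\|^2+\tfrac12\|u\|_S^2 .\tag{5}$$

For uniform $\pi$, let $Q=\mathbb EB_\pi^{-1}$ and $\xi=d+Qg$, so that $\mathbb E\xi=0$. Reversing $\pi$ transposes $B_\pi$, so $Q$ is symmetric, as observed in [17].

**Lemma 4.1.**

(i) $Q\succ0$, $\;I\preceq1.1\,Q^{-1}$, $\;S\preceq1.1\,Q^{-1}$ and $Q^{-1}\preceq W/0.9$.

(ii) $\mathbb E\|d\|^2\le1.001\|g\|_Q^2$, $\;\mathbb E\|\xi\|_S^2\le0.005\|g\|_Q^2$ and $\mathbb E\|\xi\|_{Q^{-1}}^2\le1.12\|g\|_Q^2$.

(iii) $\|d\|\ge\|g\|_Q/8$ with probability at least $0.97$.

*Proof.* We compare the sweep with $N$ full gradient steps of size $1/N$. Define

$$p_t=(I-S/N)^tg,\quad m_t=-\frac1N\sum_{j<t}p_j,\quad\Phi=\frac1N\sum_{t<N}(I-S/N)^t,\quad\Gamma=\frac1N\sum_{t<N}\|p_t\|^2 .$$

Then $p_t=g+Sm_t$, $m_N=-\Phi g$, and $\|p_t\|$ is nonincreasing. At an eigenvalue $s>0$ of $S$, the matrix $\Phi$ has eigenvalue $(1-(1-s/N)^N)/s$, which lies between $1/(1+s)$ and $\min\{1,1/s\}$. Also $\frac12\sum_{t<N}a^t\le\sum_{t<N}a^{2t}\le\sum_{t<N}a^t$ for $a\in[0,1]$. Hence

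$$I\preceq\Phi^{-1},\quad S\preceq\Phi^{-1}\preceq W,\qquad\tfrac12\|g\|_\Phi^2\le\Gamma\le\|g\|_\Phi^2.\tag{6}$$

Let $d_t$ be the displacement after $t$ block steps. Its block $i_t$ is zero, so $d_{t+1}=d_t-\Pi_{i_t}(g+Sd_t)$. Put $\delta_t=d_t-m_t$, $s_t=\Pi_{i_t}S\delta_t$ and $\omega_t=\Pi_{i_t}p_t-p_t/N$. Then $\delta_{t+1}=\delta_t-s_t-\omega_t$, and (4) gives

$$\|\delta_{t+1}\|_S^2\le\|\delta_t\|_S^2-\|s_t\|^2-2\langle S\delta_t,\omega_t\rangle+2\|\omega_t\|_S^2.\tag{7}$$

The index $i_t$ is uniform, so $\mathbb E\|\omega_t\|_S^2\le2\theta\|p_t\|^2/N$. Let $\bar\omega_t=\mathbb E[\omega_t\mid i_0,\dots,i_{t-1}]$. This is the centered mean of $N-t$ of the vectors $\Pi_ip_t$, sampled without replacement. Therefore $\bar\omega_0=0$ and

$$\mathbb E\|\bar\omega_t\|_S^2\le\frac{t}{(N-t)(N-1)}\cdot\frac{2\theta\|p_t\|^2}{N}\le\frac{2\theta\Gamma}{(N-t)(N-1)},$$

where we used $t\|p_t\|^2\le N\Gamma$. The square roots of these bounds, over $1\le t<N$, sum to at most $2\sqrt{2\theta\Gamma}$.

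Let $X^2=\max_t\mathbb E\|\delta_t\|_S^2$. Summing (7) gives, for every $n\le N$,

$$\mathbb E\|\delta_n\|_S^2+\sum_{t<n}\mathbb E\|s_t\|^2\le4\theta\Gamma+4\sqrt{2\theta\Gamma}\,X .$$

It follows that $X\le6.3\sqrt{\theta\Gamma}$. Put $d^\circ=-\sum_t\Pi_{i_t}p_t$. Then $d-d^\circ=-\sum_ts_t$ is an orthogonal sum, and so

$$\mathbb E\|d+\Phi g\|_S^2+\mathbb E\|d-d^\circ\|^2\le40\theta\Gamma=0.004\,\Gamma.\tag{8}$$

(i) Since $\mathbb Ed^\circ=-\Phi g$, Jensen's inequality and (8) give $\|(Q-\Phi)g\|_W^2\le0.004\|g\|_\Phi^2$. As $W^{-1}\preceq\Phi$, we obtain $|\langle g,(Q-\Phi)g\rangle|\le0.1\|g\|_\Phi^2$ for all $g$. Thus $0.9\Phi\preceq Q\preceq1.1\Phi$, and (6) gives the claim.

(ii) The first bound follows from (5) and $\langle d,B_\pi d\rangle=-\langle g,d\rangle$. The second follows from $\mathbb E\|\xi\|_S^2\le\mathbb E\|d+\Phi g\|_S^2$ and (8). The third follows from these two, because $\mathbb E\|\xi\|^2\le\mathbb E\|d\|^2$ and $Q^{-1}\preceq W/0.9$.

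(iii) Assume $g\ne0$, and put $a_{ti}=\|\Pi_ip_t\|^2$. Then $\|d^\circ\|^2=\sum_{t<N}a_{t,i_t}$ has mean $\Gamma$. By Hoeffding's formula [21], its variance is $1/(N-1)$ times the sum of squares of the doubly centered array $(a_{ti})_{t<N}$. That sum is at most $\sum_{t<N}\sum_i(a_{ti}-a_{Ni})^2$. By (4) and (6),

$$\|\Pi_i(p_t-p_N)\|^2\le2\theta\|m_t-m_N\|_S^2\le2\theta\|\Phi g\|_S^2\le4\theta\Gamma .$$

Hence $(a_{ti}-a_{Ni})^2\le8\theta\Gamma(a_{ti}+a_{Ni})$, and the variance is at most $32\theta\Gamma^2$. So $\|d^\circ\|^2<\Gamma/2$ has probability at most $0.013$. By (8), $\|d-d^\circ\|^2>\Gamma/4$ has probability at most $0.016$. Outside these events, $\|d\|\ge0.2\sqrt\Gamma\ge\|g\|_Q/8$. ∎

### 4.2 Sufficient decrease of an energy

We work in the coordinates defined by $Q$. Write $\tilde v=Q^{-1/2}v$ for points and displacements, and $\tilde g=Q^{1/2}g$ for gradients. The Hessian of $q$ becomes $\Lambda=Q^{1/2}AQ^{1/2}$. By Lemma 4.1(i), its spectrum lies in $\mathcal I=[-0.0002,\,1.1]$.

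For a point $x$ with velocity $v$, put $a=\nabla q(x)$ and define

$$\mathcal N(x,v)=10\|\tilde a\|^2+\tfrac12\langle\tilde a,(3I+20\Lambda)\tilde v\rangle+\tfrac12\langle\tilde v,(I+18.5\Lambda-10\Lambda^2)\tilde v\rangle,$$

$$\mathcal L(x,v)=q(x-v)+\mathcal N(x,v).$$

**Lemma 4.2.** (i) $C^{-1}(\|\tilde a\|^2+\|\tilde v\|^2)\le\mathcal N(x,v)\le C(\|\tilde a\|^2+\|\tilde v\|^2)$.

(ii) Let $y=x+v$ and $g=\nabla q(y)$, and let $d$ be as in Section 4.1. Let $r$ be any random vector with $\mathbb E\|\tilde r\|^2\le\zeta^2$. Then $x'=y+d+r$ satisfies

$$\mathbb E\,\mathcal L(x',x'-x)\le\mathcal L(x,v)-\tfrac14\|\tilde g\|^2+C\zeta\big(\mathcal N(x,v)^{1/2}+\zeta\big).$$

*Proof.* Use an orthonormal eigenbasis of $\Lambda$. Consider one coordinate, with eigenvalue $\nu$, and drop the tildes.

(i) The binary form has determinant $\frac14(17.75+340\nu-300\nu^2)$. This is positive on the compact interval $\mathcal I$.

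(ii) Put $D=d+r$. Then $a=g-\nu v$, the new gradient is $g+\nu D$, and the new velocity is $v+D$. The first term of $\mathcal L$ changes by $av-\frac12\nu v^2$. Expanding shows that this coordinate changes $\mathcal L$ by exactly

$$(1+20\nu)\Big[\tfrac32gD+\big(\tfrac12+\tfrac34\nu\big)D^2+(g+D)v\Big].\tag{9}$$

If $r=0$, then $D=-g+\xi$, and the expectation of (9) is

$$-(1+20\nu)\big(1-\tfrac34\nu\big)g^2+(1+20\nu)\big(\tfrac12+\tfrac34\nu\big)\mathbb E\xi^2 .$$

On $\mathcal I$ we have $(1+20\nu)(1-\frac34\nu)\ge0.99$ and $(1+20\nu)(\frac12+\frac34\nu)\le0.51+28\nu$. By concavity and convexity, it suffices to check these at the endpoints. Summing over the coordinates and using Lemma 4.1(ii), the expected change is at most

$$-0.99\|g\|_Q^2+0.51\,\mathbb E\|\xi\|_{Q^{-1}}^2+28\,\mathbb E\|\xi\|_S^2\le-\tfrac14\|g\|_Q^2 .$$

The terms of (9) that contain $r$ sum to at most $C\|\tilde r\|(\|\tilde g\|+\|\tilde v\|+\|\tilde\xi\|+\|\tilde r\|)$. The Cauchy–Schwarz inequality, Lemma 4.1(ii) and part (i) complete the proof. ∎

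### 4.3 Nonlinear error in a shuffled sweep

Each block sees the error of the quadratic model at a different point. Bounding these errors one by one would lose a factor depending on $N$. The next lemma avoids this loss. It is a nonlinear counterpart of the estimate of Oswald and Zhou [16] for randomly reordered triangular parts.

**Lemma 4.3.** Let $f$ be an $\ell$-Lipschitz vector field with $\ell\le1/30$. From $u_0=y$, take the steps $u_{t+1}=u_t-\Pi_{i_t}(\nabla q(u_t)+f(u_t))$ in a uniformly random order $\pi$. Write $u_N-y=d+r$, where $d=-B_\pi^{-1}g$ and $g=\nabla q(y)$. Then

$$\mathbb E\|r\|_W^2\le C\big(\|f(y)\|^2+\ell^2\|g\|_Q^2\big).$$

*Proof.* Put $e_t=\Pi_{i_t}(f(u_t)-f(y))$ and $e=\sum_te_t$. We first show that

$$\mathbb E\|e\|^2\le24\ell^2\,\mathbb E\|u_N-y\|^2.\tag{10}$$

Let $N_0=N$, $N_{l+1}=\lfloor N_l/2\rfloor$ and $t_l=N-N_l$. Split the sweep into the windows $I_l=[t_l,t_{l+1})$. The numbers $D_l=\mathbb E\|u_{t_{l+1}}-u_{t_l}\|^2$ sum to $\mathbb E\|u_N-y\|^2$. For $t\in I_l$,

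$$f(u_t)-f(y)=\sum_{j<l}\big[f(u_{t_{j+1}})-f(u_{t_j})\big]+\big[f(u_t)-f(u_{t_l})\big].$$

Apply $\Pi_{i_t}$ to each bracket, and sum the expected squared norms over $t\in I_l$.

The $j$-th bracket is determined by the first $t_{j+1}$ indices. Given those, $i_t$ is uniform among $N_{j+1}$ indices. This bracket therefore contributes at most $(N_l/N_{j+1})\ell^2D_j\le2^{j+1-l}\ell^2D_j$.

The last bracket is determined by the first $t$ indices. Given those, $i_t$ is uniform among $N-t\ge|I_l|$ indices. It contributes at most $\ell^2D_l$.

By Minkowski's inequality,

$$\Big(\sum_{t\in I_l}\mathbb E\|e_t\|^2\Big)^{1/2}\le\ell\sum_{j\le l}2^{(j+1-l)/2}D_j^{1/2}.$$

Young's convolution inequality now gives (10), since $\big(\sqrt2/(1-2^{-1/2})\big)^2<24$.

Finally, $B_\pi r=-f(y)-e$, so (5) gives $\|r\|_W^2\le8\|f(y)\|^2+8\|e\|^2$. Hence

$$\mathbb E\|r\|_W^2\le8\|f(y)\|^2+384\ell^2\big(\mathbb E\|d\|^2+\mathbb E\|r\|^2\big).$$

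As $384\ell^2<1/2$, the claim follows from Lemma 4.1(ii). ∎

### 4.4 Progress of one epoch

Call $K$ *admissible* if $\rho\varepsilon K^4\le1$ and $\varepsilon K^2\le\gamma$.

**Theorem 4.4.** There is an absolute constant $c>0$ such that, under Assumption 1, an epoch with admissible $K$ fails with probability at most $1/10$, conditionally on the past.

*Proof.* Let $M$ be a sufficiently large absolute constant; the constants $C$ below do not depend on it. Put

$$c=M^{-14},\qquad\eta=M^{-7}K\varepsilon,\qquad R=M^2K\eta .$$

Admissibility gives

$$\rho R^3\le\eta^2/M,\qquad\rho R^2\le\eta/(M^3K),\qquad\rho R\le M^{-5},\qquad5R<\gamma.\tag{11}$$

If the epoch fails, then $z$ is not $\varepsilon$-stationary and

$$J(x^k)>J(w)-\eta^2\qquad(1\le k\le K+1).\tag{12}$$

*Step 1: a smooth model.* Let $V=\prod_iV_i(w_i)$, and define $h(u)=H(w+u)-H(w)$ for $u\in V$. Gradients of $h$ are taken in $V$, and $h$ inherits Assumption 1(i). The gap condition has two consequences for $u\in V$:

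(a) If $\|u\|<\gamma$, then $J(w+u)=J(w)+h(u)$.

(b) If $\|T_i(w+u)-w_i\|<\gamma$, then $T_i(w+u)=w_i+u_i-\nabla_ih(u)$.

For (b), note that $T_i(w+u)$ lies in $w_i+V_i(w_i)$ and that $F_i$ is constant near it on this affine space. It is therefore the orthogonal projection of the gradient step onto that space.

Let $q$ be the second-order Taylor polynomial of $h$ at $0$, and use the notation of Section 4.1 on $V$. Let $f$ be $\nabla h-\nabla q$ composed with the projection onto the closed ball of radius $4R$. Then $f$ is $4\rho R$-Lipschitz and $\|f\|\le8\rho R^2$. On that ball, $\nabla h=\nabla q+f$ and $|h-q|\le\eta^2$.

Define a *model run* by $\hat x^{-1}=\hat x^0=0$ and $\hat y^k=2\hat x^k-\hat x^{k-1}$. The point $\hat x^{k+1}$ is given by the sweep of Lemma 4.3 from $\hat y^k$, in the order that the algorithm uses. Put $v^k=\hat x^k-\hat x^{k-1}$, $g^k=\nabla q(\hat y^k)$ and $\mathcal N_k=\mathcal N(\hat x^k,v^k)$. With $\xi^k,r^k$ as in Lemmas 4.1 and 4.3,

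$$\tilde v^{k+1}=\tilde v^k-\tilde g^k+\tilde\xi^k+\tilde r^k.\tag{13}$$

*Step 2: a large initial gradient.* Suppose $\|b\|_Q>32\eta$, where $b=\nabla h(0)$. Since $f(0)=0$, Lemma 4.3 and (11) give $\|r^0\|\le\|b\|_Q/16$ with probability at least $0.95$. Together with Lemma 4.1(iii), this gives $\|\hat x^1\|>2\eta$ with probability at least $0.9$.

If the epoch fails, then (3) and (12) give $\|x^1-w\|<2\eta$, and (b) gives $x^1=w+\hat x^1$. So failure has probability at most $0.1$. From now on assume $\|b\|_Q\le32\eta$.

*Step 3: the model up to a stopping time.* Let $\tau$ be the first $k\ge0$ such that $k=K$, or $\mathcal N_k>M^2\eta^2$, or $q(\hat x^k)<-2\eta^2$. For $k<\tau$ we have $\|\tilde g^k\|+\|\tilde v^k\|\le CM\eta$. By Lemma 4.3, Lemma 4.1(i) and (11), the conditional second moment of $\tilde r^k$ is then at most $\zeta^2$, where $\zeta=C\eta/(M^3K)$.

Sum Lemma 4.2(ii) over $k<\tau$. The initial energy is $10\|b\|_Q^2\le C\eta^2$, and the error terms total at most $C\eta^2$. The final energy is $q(\hat x^{\tau-1})+\mathcal N_\tau\ge\mathcal N_\tau-2\eta^2$. Therefore

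$$\mathbb E\,\mathcal N_\tau+\mathbb E\sum_{k<\tau}\|\tilde g^k\|^2\le C\eta^2 .$$

The $\tilde\xi^k$ are martingale differences, so Lemma 4.1(ii) gives $\mathbb E\|\sum_{k<\tau}\tilde\xi^k\|^2\le C\eta^2$. Also $\mathbb E\|\sum_{k<\tau}\tilde r^k\|^2\le K^2\zeta^2$. Summing (13), we obtain $\mathbb E\|\sum_{k<\tau}\tilde g^k\|^2\le C\eta^2$. For large $M$, the event

$$\mathcal E=\Big\{\mathcal N_\tau\le M^2\eta^2,\ \ \Big\|\sum_{k<\tau}\tilde g^k\Big\|\le M\eta\Big\}$$

thus has probability at least $0.95$.

For $k<\tau$ we have $\|\hat y^k\|_{Q^{-1}}\le CMK\eta$. Since $q(u)=\frac12\langle b+\nabla q(u),u\rangle$, it follows that

$$\|\hat y^k\|\le R,\qquad h(\hat y^k)\le CM^2K\eta^2+\eta^2\le2R^2.\tag{14}$$

If $\tau=K$, the same argument gives (14) for $\bar y=\frac1K\sum_{k<K}\hat y^k$.

*Step 4: a failing epoch follows the model.* Suppose the epoch fails. We show by induction that $x^k=w+\hat x^k$ and $q(\hat x^k)\ge-2\eta^2$ for all $k\le\tau$.

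Let $k<\tau$. By (a) and (14), $J(y^k)\le J(w)+2R^2$. By (3) and (12), the sweep from $y^k$ has displacement less than $3R$. All its intermediate points therefore lie within $4R$ of $w$, and by (b) it coincides with the model sweep. Then (a) and (12) give $q(\hat x^{k+1})\ge h(\hat x^{k+1})-\eta^2>-2\eta^2$.

Consequently, if the epoch fails and $\mathcal E$ occurs, then $\tau=K$ and the stopping test starts from $w+\bar y$.

*Step 5: the stopping test.* Condition on sweep orders for which $\mathcal E$ occurs and $\tau=K$. Put $\chi=M\eta/K$. Then $\|\nabla q(\bar y)\|_Q\le\chi$ and $\|f(\bar y)\|\le\chi$. For $u\in V$ with $\|u\|\le R$,

$$h(\bar y+u)-h(\bar y)\ge-3\chi\|u\|_W+\tfrac12\|u\|_S^2-\big(\tfrac\theta2+2\rho R\big)\|u\|^2\ge-144\chi^2-\tfrac1{32}\|u\|^2 .$$

The function $h(\bar y+u)-h(\bar y)+\|u\|^2/16$ is convex and vanishes at $0$. It is positive for $\|u\|=R$, because $R\ge M\chi$. It is therefore positive for $\|u\|>R$ as well, and

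$$h(\bar y)-h(\bar y+u)\le144\chi^2+\|u\|^2/16\qquad\text{for all }u\in V.\tag{15}$$

Let $z_0=\bar y$ and $z_{t+1}=z_t-\Pi_{j_t}\nabla h(z_t)$ for $t<N$. Here the $j_t$ are independent uniform indices, of which the algorithm uses the first $t_*$. Put

$$\Sigma=\frac1N\sum_{t<N}\mathbb E\|\nabla h(z_t)\|^2=\mathbb E\|\nabla h(z_{t_*})\|^2 .$$

The descent lemma gives $\mathbb E[h(\bar y)-h(z_N)]\ge(1-\theta/2)\Sigma$. Split $z_t-\bar y$ into the drift $-\frac1N\sum_{s<t}\nabla h(z_s)$ and a martingale. The Cauchy–Schwarz and Doob inequalities give $\mathbb E\max_t\|z_t-\bar y\|^2\le10\Sigma$. Inserting both bounds in (15) yields $\Sigma\le400\chi^2$. So, with conditional probability at least $0.95$,

$$\max_t\|z_t-\bar y\|\le M\chi\le R,\qquad\|\nabla h(z_{t_*})\|\le M\chi\le\varepsilon.\tag{16}$$

Suppose that (16) holds and the epoch fails. The block steps that lead from $w+\bar y$ to $x^{K+1}$ lower $J$ by less than $3R^2$ in total, so by (3) each is shorter than $3R$. Since $\|z_t\|\le2R$ and $5R<\gamma$, induction with (b) gives $z=w+z_{t_*}$.

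The first step of the last sweep has length $\max_i\|G_i(z)\|$, which is thus also less than $3R$. Hence (b) applies to every block at $z$, and $G(z)=\nabla h(z_{t_*})$. By (a) and (16), $z$ is $\varepsilon$-stationary, which contradicts failure.

The probability of failure is therefore at most $0.05+0.05$. ∎

### 4.5 Global complexity and rates under the KŁ property

We now return to the original scaling.

**Theorem 4.5.** There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, and suppose

$$\sigma\le10^{-4}/L,\qquad 0<\varepsilon\le\min\{1/(\sigma^2\rho),\ \gamma/\sigma\}.$$

Put $\Delta=J(x^{\rm in})-\inf J$. Then Algorithm 1 stops almost surely and returns an $\varepsilon$-stationary point. The expected number of sweeps and evaluations of $J$ is at most

$$C\left[1+\frac1{\sqrt\sigma}\left(\frac{\sqrt\Delta}{\varepsilon}+\frac{\Delta\rho^{1/4}}{\varepsilon^{7/4}}+\frac{\Delta}{\gamma^{1/2}\varepsilon^{3/2}}\right)\right].\tag{17}$$

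*Proof.* Normalize to $\sigma=1$ and take $c$ from Theorem 4.4. The restriction on $\varepsilon$ says that $K=1$ is admissible. Let $\bar K$ be any admissible power of two. At the start of an epoch put

$$\Psi=2|K-\bar K|+2\bar K+\frac{4\,(J(w)-\inf J)}{c\,\varepsilon^2\bar K},$$

and put $\Psi=0$ once the algorithm has stopped. The last term never increases, and a success lowers it by at least $4K^2/\bar K$.

If $K\le\bar K$, a success or a stop lowers $\Psi$ by at least $2K$, while a failure raises it by at most $K$. By Theorem 4.4, the conditional expected decrease is at least $K$.

If $K>\bar K$, then $K\ge2\bar K$, and each of the three outcomes lowers $\Psi$ by at least $K$.

Since $\Psi\ge0$, the expected sum of $K$ over all epochs is at most $4\bar K+4\Delta/(c\varepsilon^2\bar K)$. Each epoch costs at most $4K$ sweeps and $3K$ function values. Take for $\bar K$ the largest power of two not exceeding

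$$\min\big\{(\rho\varepsilon)^{-1/4},\ (\gamma/\varepsilon)^{1/2},\ \max\{1,\sqrt\Delta/\varepsilon\}\big\}.$$

Undoing the normalization gives (17). ∎

At the extreme $\gamma=\sigma\varepsilon$, the last term of (17) equals $\Delta/(\sigma\varepsilon^2)$. The gain thus disappears as the gap closes, in line with the barrier in [13].

**Corollary 4.6.** Let Assumption 1 hold with all $F_i=0$, and let $\sigma\le10^{-4}/L$. Suppose $\|\nabla H\|^2\ge\mu(H-\inf H)^{2\alpha}$ everywhere, with $\mu>0$ and $\alpha\in[\frac12,1)$. Run Algorithm 1 with tolerances $\varepsilon_j=2^{-j}\varepsilon_0$, where $\varepsilon_0\le1/(\sigma^2\rho)$, starting each run from the previous output. As $\delta\to0$, the expected number of sweeps needed to reach $H-\inf H\le\delta$ is at most

(i) $C\big(1+(\sigma\mu)^{-1/2}\big)\log(1/\delta)+O(1)$, if $\alpha=\frac12$;

(ii) $O\big(\delta^{-\max\{\alpha-1/2,\ 7\alpha/4-1\}}\big)$, if $\alpha>\frac12$.

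*Proof.* Run $j\ge1$ starts with a gap of at most $(4\varepsilon_j^2/\mu)^{1/(2\alpha)}$. Insert this in (17), and sum up to the first $j$ with $\varepsilon_j\le\sqrt\mu\,\delta^\alpha$. ∎

The classical KŁ argument, used in [1, 2], gives the factor $(\sigma\mu)^{-1}$ in (i) and the exponent $2\alpha-1$ in (ii). Our exponent is smaller for every $\alpha>\frac12$, and is half as large for $\alpha\le\frac23$. The method uses neither $\mu$ nor $\alpha$.

## 5 Applications

### 5.1 $\ell_0$ penalties with nonnegativity and cardinality constraints

The nonzero outputs of hard thresholding stay away from zero [20]. This gives the gap condition.

**Proposition 5.1.** Let $\lambda>0$. Let $F_i$ be $\lambda\|\cdot\|_0$ plus the indicator of one of the sets

$$\mathbb R^{n_i},\qquad\{z\ge0\},\qquad\{\|z\|_0\le s_i\},\qquad\{z\ge0,\ \|z\|_0\le s_i\}.$$

Then Assumption 1(iii) holds with $\gamma=\sqrt{2\sigma\lambda}$.

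*Proof.* Let $z\in\mathrm{prox}_{\sigma F_i}(p)$ and $z_j\ne0$. Small changes of $z_j$ do not change $F_i$, so $z_j=p_j$. Setting $z_j$ to zero is feasible, so $z_j^2/2\ge\sigma\lambda$. Every nonzero entry of a point of $P_i$ thus has modulus at least $\gamma$.

Let $V_i(z)$ consist of the vectors supported on the support of $z$. A move in $V_i(z)$ shorter than $\gamma$ preserves the support and the signs, and hence $F_i$. A point of $P_i\cap B(z,\gamma)$ has no nonzero entry outside that support. ∎

The last term of (17) is at most the $\varepsilon^{-7/4}$ term whenever $\lambda\ge\varepsilon/(2\sigma\rho)$. The penalty may therefore tend to zero with $\varepsilon$.

### 5.2 Sparse nonnegative matrix and tensor factorization

Factorization losses satisfy Assumption 1(i) only on bounded sets. This is enough when the sublevel sets are bounded.

**Corollary 5.2.** Let $H$ be $C^3$, let the $F_i$ be as in Proposition 5.1, and let $J$ have bounded sublevel sets. For every $x^{\rm in}\in\mathrm{dom}\,J$ and every sufficiently small fixed $\sigma$, Algorithm 1 returns an $\varepsilon$-stationary point after $O(\varepsilon^{-7/4})$ sweeps in expectation as $\varepsilon\to0$. The constant depends on the problem, $x^{\rm in}$ and $\sigma$.

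*Proof.* The set $Z=\{J\le J(x^{\rm in})+1\}$ is compact. On $Z$, both $\nabla H$ and the $F_i$ are bounded. So for $\sigma\le1$, block steps from $Z$ have length at most some $D$ independent of $\sigma$.

Let $H_0$ be a compactly supported $C^3$ function equal to $H$ within distance $D+1$ of $Z$. It satisfies Assumption 1(i) for some $L,\rho$. Take $\sigma\le\min\{1,10^{-4}/L\}$, and decrease $\gamma$ if necessary so that $\gamma\le\sqrt\sigma$. Then (3) holds for steps from $Z$, and such steps stay in $Z$.

In the proof of Theorem 4.4, build $h$ from $H_0$. That proof compares the algorithm with the model only within distance $\gamma\le1$ of $w\in Z$, where $H=H_0$. It applies (3) only at points with $J\le J(w)+2R^2/\sigma\le J(x^{\rm in})+1$. The proofs of Theorems 4.4 and 4.5 therefore go through. ∎

The corollary applies to the losses

$$\tfrac12\|Y-X_1X_2\cdots X_N\|_F^2\qquad\text{and}\qquad\tfrac12\big\|\mathcal X-[\![X_1,\dots,X_N]\!]\big\|_F^2$$

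under the constraints $X_i\ge0$ and $\|X_i\|_0\le s_i$, once the terms $\kappa\|X_i\|_F^2+\lambda\|X_i\|_0$ are added with any $\kappa,\lambda>0$. These are regularized versions of the two models studied in [1].

## 6 Conclusion

Extrapolation between single shuffled sweeps, with an adaptive restart length, lowers the complexity of block proximal descent from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ under a Lipschitz Hessian and a gap condition on the nonsmooth terms. The bound depends on block curvature and negative curvature, and not on the number of blocks.

Three limits remain. The constants are not optimized, and the proof does not cover the much larger steps used in the experiments of [1]. Constraints without an $\ell_0$ penalty, and $\ell_1$ penalties, do not in general satisfy the gap condition. Finally, the lower bound of [12] concerns deterministic methods, so it does not show that (17) is optimal among randomized ones.

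## Appendix A. Failure of extrapolation in a fixed order

A cyclic sweep is not symmetric, which is a known obstacle to extrapolation [22]. The next example shows that Lemma 4.2 has no analogue for a fixed order, however small the step.

**Proposition A.1.** Let $\sigma=1$, $0<a<\theta$ and $H(x)=\frac a2(x_1+x_2+x_3)^2+\frac\mu2\|x\|^2$ on $\mathbb R^3$, with $F_i=0$. For small $\mu>0$, consider (2) with $\beta_k=1$ and $x^{-1}=x^0$. In the order $1,2,3$, it diverges geometrically from almost every $x^0$. With reshuffling, $\sum_k\mathbb E\|y^k\|^2<\infty$.

*Proof.* The last claim follows from Lemma 4.2 with $r=0$, since $H$ is strongly convex.

For the fixed order, a sweep is the map $I-B^{-1}A$. Here $A=a\mathbf 1\mathbf 1^\top+\mu I$, and $B$ is unit lower triangular with entries $a$ below the diagonal. The compression $B_0$ of $B$ to $\mathbf 1^\perp$ has eigenvalues $1-a/2\pm\mathrm ia/(2\sqrt3)$. Locally uniformly in $s\in\mathbb C$,

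$$\mu^{-2}\det(A-\mu sB)\to3a\det(I-sB_0)\qquad(\mu\to0).$$

By Hurwitz's theorem, $B^{-1}A$ has an eigenvalue $\nu=\mu(s_0+o(1))$ with $s_0$ not real. Along a corresponding left eigenvector, (2) has the characteristic roots $1-\nu\pm\mathrm i\sqrt{\nu(1-\nu)}$. For small $\mu$, one of them has modulus greater than $1$. Neither root equals $1$, so a start from rest with a nonzero component along this eigenvector excites both. ∎

## References

[1] W. Yang and W. Min, An accelerated block proximal framework with adaptive momentum for nonconvex and nonsmooth optimization, arXiv:2308.12126, 2023.

[2] J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.*, 2014.

[3] T. Pock and S. Sabach, Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, *SIAM J. Imaging Sci.*, 2016.

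[4] Y. Xu and W. Yin, A globally convergent algorithm for nonconvex optimization based on block coordinate update, *J. Sci. Comput.*, 2017.

[5] L. T. K. Hien, N. Gillis and P. Patrinos, Inertial block proximal methods for non-convex non-smooth optimization, *ICML*, 2020.

[6] Q. Li, Y. Zhou, Y. Liang and P. K. Varshney, Convergence analysis of proximal gradient with momentum for nonconvex optimization, *ICML*, 2017.

[7] X. Cai, C. Song, S. J. Wright and J. Diakonikolas, Cyclic block coordinate descent with variance reduction for composite nonconvex optimization, arXiv:2212.05088, 2022.

[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Accelerated methods for nonconvex optimization, *SIAM J. Optim.*, 2018.

[9] C. Jin, P. Netrapalli and M. I. Jordan, Accelerated gradient descent escapes saddle points faster than gradient descent, *COLT*, 2018.

[10] H. Li and Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, *J. Mach. Learn. Res.*, 2023.

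[11] N. Marumo and A. Takeda, Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians, *Math. Program.*, 2024.

[12] D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv:2606.05438, 2026.

[13] H. Hamaguchi, N. Marumo and A. Takeda, The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206, 2026.

[14] Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, *SIAM J. Optim.*, 2012.

[15] O. Fercoq and P. Richtárik, Accelerated, parallel, and proximal coordinate descent, *SIAM J. Optim.*, 2015.

[16] P. Oswald and W. Zhou, Random reordering in SOR-type methods, *Numer. Math.*, 2017.

[17] R. Sun, Z.-Q. Luo and Y. Ye, On the efficiency of random permutation for ADMM and coordinate descent, *Math. Oper. Res.*, 2020.

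[18] D. Kim, J. Lee and C. Yun, Provable benefit of random permutations over uniform sampling in stochastic coordinate descent, *ICML*, 2025.

[19] Tight complexity of randomly permuted coordinate descent, arXiv:2612.09654, 2026.

[20] T. Blumensath and M. E. Davies, Iterative thresholding for sparse approximations, *J. Fourier Anal. Appl.*, 2008.

[21] W. Hoeffding, A combinatorial central limit theorem, *Ann. Math. Statist.*, 1951.

[22] Q. Bertrand and M. Massias, Anderson acceleration of coordinate descent, *AISTATS*, 2021.
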